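\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\TCP}{T_{\overline{CP}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cl}{cl}

\title{Shadows and Local Convergence of Cyclic Relaxed
Douglas-Rachford Splitting: Short Proofs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dinh, Jansen and Luke \cite{DJL} proved that the shadows of fixed points of the
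cyclic relaxed Douglas-Rachford mapping are almost fixed points of cyclic
projections, and they gave local convergence rates for nonconvex, inconsistent
feasibility. We give short, self-contained proofs of both theorems. The shadow
theorem follows from the triangle inequality, with a smaller error and without
any regularity of the sets. The convergence theorem follows from one inner
product identity, which also gives a smaller violation constant.
\end{abstract}

\section{Introduction}

Let $A_1,\dots,A_m$ ($m\ge2$) be nonempty closed subsets of a Euclidean space
$\E$. The associated feasibility problem is
\[
 \mbox{Find } z\in A_1\cap\dots\cap A_m .
\]
The sets need not be convex, and the problem may be \emph{inconsistent}, that
is, it may have no solution. Write $P_j$ for the projector onto $A_j$ and
$R_j:=2P_j-\Id$ for the reflector. For $\lambda\in[0,1]$, the two-set relaxed
Douglas-Rachford mapping is
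\begin{equation}\label{e:Tij}
 T_{i,j}:=\frac{\lambda}{2}(R_iR_j+\Id)+(1-\lambda)P_j .
\end{equation}
It was introduced by Luke \cite{Luke05}. Luke and Martins \cite{LM} proved its
local linear convergence for inconsistent nonconvex problems, working in the
framework of Luke, Thao and Tam \cite{LTT}.

With $m$ sets, and with the index $m+1$ on sets and mappings read as $1$, one
iterates the \emph{cyclic relaxed Douglas-Rachford mapping}
\begin{equation}\label{e:T}
 T:=T_{1,2}\circ T_{2,3}\circ\dots\circ T_{m,m+1}.
\end{equation}
For $\lambda=0$ this is a cycle of projections. For $\lambda=1$ it is the method
of Borwein and Tam, who analyzed it for convex sets \cite{BT14,BT15}. Dao and
Phan \cite{DP} treated cyclic generalized Douglas-Rachford methods for
consistent nonconvex problems. The inconsistent nonconvex case is the subject of
\cite{DJL}. Two theorems are announced there as main results: Theorem~2 on the
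shadows of the fixed points, and Theorem~3 on local convergence. We reprove both.
We know of no earlier proofs other than the original ones.

The proof of \cite[Theorem~2]{DJL} replaces each projector by the projector onto
a tangent space. It controls the error through super-regularity and a
Shapiro-type property, and then carries the error through a calculus of affine
approximations \cite[Lemmas~3--8, Proposition~2]{DJL}. All of these steps can be
omitted. Under the hypotheses of the theorem, the shadow and its image under
cyclic projections are projections onto $A_1$ of two points in the same small
ball, and this already gives the conclusion.

The proof of \cite[Theorem~3]{DJL} passes from the sets to their projectors,
then to their reflectors, then to $2T_{j,j+1}-\Id$, and back to $T_{j,j+1}$. It
imports three lemmas from \cite{LM,LTT} and adapts a convergence theorem for
randomized algorithms \cite[Theorem~7]{Luke23}. We retain the strategy of
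\cite{LTT}, which combines almost firm nonexpansiveness with an error bound, but
go from the sets to $T_{j,j+1}$ in one step, by expanding an inner product. For
$\lambda=1$ this expansion is an identity of Bauschke and Moursi
\cite[Theorem~2.7]{BM}. We bound its terms by a device of Dao and Phan
\cite[Proposition~3.5]{DP}. The final summation arguments are standard; compare
\cite{LTT}, \cite[Section~4]{DP} and \cite{Luke23}. None of these results is
used as a black box.

Section~\ref{s:notation} fixes notation. Section~\ref{s:fixed} proves the shadow
theorem (Theorem~\ref{t:shadow} and Corollary~\ref{c:shadow}), and
Section~\ref{s:quant} proves the convergence theorem
(Proposition~\ref{p:fne} and Theorem~\ref{t:conv}). The phrase ``close enough''
in \cite[Theorem~3]{DJL} needs care at one point, which is explained in
Remarks~\ref{r:compare} and~\ref{r:example}.

\section{Notation and definitions}\label{s:notation}

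The open unit ball is $\B$, and $\B_r(x):=x+r\B$. For a set-valued mapping $Q$
on $\E$ we put $QD:=\bigcup_{x\in D}Qx$ and
\[
 \Fix Q:=\{x\mid x\in Qx\},\qquad
 \Fix_\varepsilon Q:=\{x\mid x\in Qx+\varepsilon\B\}.
\]
As in \cite{LM}, the same projection onto $A_j$ is used in both terms of
\eqref{e:Tij}. Thus $T_{i,j}x$ consists of the points
\begin{equation}\label{e:step}
 p+\lambda(q-u),\qquad\mbox{where } p\in P_jx,\quad u=2p-x,\quad q\in P_iu .
\end{equation}
Projectors have closed graphs and map bounded sets to bounded sets. Passing to
convergent subsequences of the $2m$ projections in \eqref{e:T} therefore shows
that $\Fix T$ is closed.

The rest of this section is needed only in Section~\ref{s:quant}. Given points
$x,y$ and projections $p\in P_Ax$, $q\in P_Ay$ onto a closed set $A$, write
\[
 x-y=a+b,\qquad a:=p-q,\qquad b:=(x-p)-(y-q).
\]
We call $(a,b)$ an \emph{$A$-decomposition} of $(x,y)$. The corresponding
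reflections differ by $(2p-x)-(2q-y)=a-b$. In this notation, the regularity
notion of \cite{LM} and \cite[Definition~1]{DJL} reads as follows.

\begin{definition}[super-regularity at a distance]
Let $U$ be open, $\Lambda\subseteq U$ and $\epsilon\in[0,1)$. The set $A$ is
\emph{$\epsilon$-super-regular at a distance on $U$ relative to $\Lambda$} if
$-\ip ab\le\epsilon\|a\|\|b\|$ for every $A$-decomposition $(a,b)$ of every pair
in $U\times\Lambda$.
\end{definition}

Following \cite{DP}, we deduce that
$-2\ip ab\le\epsilon(\|a\|^2+\|b\|^2)=\epsilon\|a+b\|^2-2\epsilon\ip ab$, that is,
\begin{equation}\label{e:sigma}
 -2\ip ab\le\frac{\epsilon}{1-\epsilon}\,\|a+b\|^2 .
\end{equation}

A mapping $Q$ is \emph{pointwise almost $\alpha$-firmly nonexpansive}
(a$\alpha$-fne) at $y$ on $D$, with constant $\alpha\in(0,1)$ and violation
$\epsilon\ge0$, if
\begin{equation}\label{e:fne}
 \|x^+-y^+\|^2+\frac{1-\alpha}{\alpha}\|(x^+-x)-(y^+-y)\|^2
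 \le(1+\epsilon)\|x-y\|^2
\end{equation}
for all $x\in D$, $x^+\in Qx$ and $y^+\in Qy$.

\section{Analysis of fixed points}\label{s:fixed}

The \emph{shadows} of a point are its projections onto $A_1$. We compare the
shadows of fixed points of $T$ with their images under the cyclic projections
mapping
\[
 \TCP:=P_1\circ P_2\circ\dots\circ P_m\circ P_1 .
\]

\subsection{Analysis of the shadows}

The next theorem says that a shadow is an almost fixed point as soon as the
cycle of projections returns to a small ball centered on $A_1$.

\begin{theorem}[shadows]\label{t:shadow}
Let $\bar x_1\in A_1$ and $r>0$. Let $F,U_1,\dots,U_m\subseteq\E$ satisfy
\begin{equation}\label{e:chain}
 F\subseteq U_1\subseteq\B_r(\bar x_1),\qquad P_1F\subseteq U_m,\qquad
 P_{i+1}U_{i+1}\subseteq U_i\quad(1\le i<m).
\end{equation}
Then $P_1F\subseteq\Fix_{4r}\TCP$.
\end{theorem}

\begin{proof}
If $u\in U_1$ and $q\in P_1u$, then $\|q-u\|\le\|\bar x_1-u\|<r$, because
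$\bar x_1\in A_1$. Hence $P_1U_1\subseteq\B_{2r}(\bar x_1)$. Now let $p\in P_1F$.
Then $p\in P_1U_1$. Since $P_1p=\{p\}\subseteq U_m$, we also have
$\emptyset\ne\TCP\,p\subseteq P_1P_2\cdots P_mU_m\subseteq P_1U_1$. So
$\|p-z\|<4r$ for every $z\in\TCP\,p$.
\end{proof}

To state the result of \cite{DJL}, fix $U\subseteq\E$ and put
\[
 F:=F_{m+1}:=\Fix T\cap U,\qquad F_i:=T_{i,i+1}F_{i+1}\quad(i=m,\dots,1).
\]

\begin{corollary}[Theorem 2 of \cite{DJL}]\label{c:shadow}
Assume the following for $i=1,\dots,m$.
\begin{enumerate}[(a)]
\item $F\ne\emptyset$, and $T_{i,i+1}$ is single-valued on $F_{i+1}$.
\item $A_i$ is $\epsilon_{W_i}$-super-regular on a neighborhood $W_i$ of
$\bar x_i\in A_i$.
\item The tangent cone $\mathcal T_{A_i}(\bar x_i)$ is a linear subspace.
\end{enumerate}
Let $k_i\ge0$ and $V_i$ be the constant and the neighborhood in the Shapiro$^+$
property of \cite{DJL}; any numbers $k_i\geq 0$ and any sets $V_i$ will do here.
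Given $\bar\epsilon_i>0$, put
$\hat\epsilon_i:=4\epsilon_{W_i}/(1-\epsilon_{W_i})^2$ and
\[
 r_i:=\frac{\bar\epsilon_i}{\sqrt{1+\hat\epsilon_i}+k_i+1},\qquad
 U_i:=W_i\cap V_i\cap\B_{r_i}(\bar x_i).
\]
Assume further:
\begin{enumerate}
\item[(d)] $P_{i+1}U_{i+1}\subseteq U_i$ for $i<m$, and for $i\le m$,
\[
 F_i\ \cup\ P_iR_{i+1}F_{i+1}\ \cup\ R_{i+1}F_{i+1}\ \cup\ P_{i+1}F_{i+1}
 \ \subseteq\ U_i .
\]
\end{enumerate}
Let $\Phi_i$ be the projector onto $\bar x_i+\mathcal T_{A_i}(\bar x_i)$, and
define recursively
\begin{align*}
 \Phi_{1,\dots,i+1}(x)&:=(1-\bar\epsilon_{i+1})\,
   \Phi_{1,\dots,i}\bigl(\Phi_{i+1}(x)/(1-\bar\epsilon_{i+1})\bigr),\\
 \bar\epsilon_{1,\dots,i+1}&:=\bar\epsilon_{1,\dots,i}
   +\bar\epsilon_{i+1}\sup_{w\in\B}\|\Phi_{1,\dots,i}w\| .
\end{align*}
Then $P_1F\subseteq\Fix_{\bar\epsilon}\TCP$ for
$\bar\epsilon:=4\sum_{i=1}^m\bar\epsilon_{1,\dots,i}$, and $\bar\epsilon\to0$ as
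all $\bar\epsilon_i\to0$. In fact $P_1F\subseteq\Fix_{2\bar\epsilon_1}\TCP$.
\end{corollary}

\begin{proof}
By (d), $F\subseteq TF=F_1\subseteq U_1$ and
$P_1F=P_{m+1}F_{m+1}\subseteq U_m$. So \eqref{e:chain} holds with $r=r_1$.
Theorem~\ref{t:shadow} gives both inclusions, since
$4r_1\le2\bar\epsilon_1\le\bar\epsilon$. The coefficients of the affine maps
$\Phi_{1,\dots,i}$ are continuous in $(\bar\epsilon_1,\dots,\bar\epsilon_m)$ near
$0$. Hence the suprema stay bounded and $\bar\epsilon\to0$.
\end{proof}

\begin{remark}
Conditions (a)--(c) were not used to obtain the error $2\bar\epsilon_1$. This
error does not depend on $m$, whereas $\bar\epsilon\ge4m\bar\epsilon_1$.
\end{remark}

\subsection{Affine approximations}

Theorem~\ref{t:shadow} uses only the smallness of $U_1$. Affine approximation is
still of interest when the sets $U_i$ are large and the sets $A_i$ are nearly
flat. The following complement, which is not needed elsewhere, treats that case
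without composing approximations. The cancellation in its proof is the one used
for affine sets in \cite[Proposition~1]{DJL}, which is the case $\eta_i=0$.

\begin{proposition}\label{p:affine}
Let $U_1,\dots,U_m$ be arbitrary sets, and let conditions (a) and (d) of
Corollary~\ref{c:shadow} hold. Let $\Phi_i$ be projectors onto affine subspaces
such that $\|q-\Phi_iu\|\le\eta_i$ for all $u\in U_i$ and $q\in P_iu$. Then
\[
 \|p-z\|\le(2+\lambda)\sum_{i=1}^m\eta_i
 \qquad\forall p\in P_1F,\ \forall z\in\TCP\,p .
\]
\end{proposition}

\begin{proof}
Let $p\in P_1x$ with $x\in F$. Start from $x_{m+1}:=x$ and $p_{m+1}:=p$, and for
$i=m,\dots,1$ take
\[
 u_i=2p_{i+1}-x_{i+1},\quad q_i\in P_iu_i,\quad
 x_i=p_{i+1}+\lambda(q_i-u_i),\quad p_i\in P_ix_i .
\]
By \eqref{e:step} and (a), $x_1=x$, so we may take $p_1=p$. Choose
$z_i\in P_iz_{i+1}$ with $z_{m+1}=p$ and $z_1=z$. By (d), the points $x_i$, $u_i$
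and $z_{i+1}$ lie in $U_i$. Since $\Phi_i$ is affine, idempotent and
nonexpansive,
$\|\Phi_ix_i-\Phi_ip_{i+1}\|=\lambda\|\Phi_iq_i-\Phi_i\Phi_iu_i\|\le\lambda\eta_i$.
Therefore
\[
 \|p_i-z_i\|\le2\eta_i+\|\Phi_ix_i-\Phi_iz_{i+1}\|
 \le(2+\lambda)\eta_i+\|p_{i+1}-z_{i+1}\| .
\]
Summing over $i$ gives the claim.
\end{proof}

\section{Quantitative convergence analysis}\label{s:quant}

Throughout this section we work under \cite[Assumption~1]{DJL}.

\begin{assumption}\label{a:sets}
For $j=1,\dots,m$, the set $U_j$ is open and meets $A_j$. With
$\Lambda_j:=P_j^{-1}(A_j\cap U_j)\cap U_j$, the following hold.
\begin{enumerate}[(a)]
\item $A_j$ is $\epsilon_j$-super-regular at a distance on $U_j$ relative to
$\Lambda_j$.
\item Both $R_{j+1}$ and $T_{j,j+1}$ map $U_{j+1}$ into $U_j$, and
$\Lambda_{j+1}$ into $\Lambda_j$.
\end{enumerate}
\end{assumption}

Define
\[
 \sigma_j:=\frac{\epsilon_j}{1-\epsilon_j},\qquad
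 \gamma_j:=1+\sigma_{j+1}+\lambda\sigma_j(1+2\sigma_{j+1}),\qquad
 \epsilon_*:=\prod_{j=1}^m\gamma_j-1 .
\]
The next proposition derives the regularity of $T$ directly from that of the
sets.

\begin{proposition}\label{p:fne}
Under Assumption~\ref{a:sets}, $T$ is pointwise a$\alpha$-fne on $U_1$ at every
$y\in\Lambda_1$, with constant $\alpha=m/(m+1)$ and violation $\epsilon_*$.
\end{proposition}

\begin{proof}
Let $x_{m+1}\in U_1$ and $y_{m+1}\in\Lambda_1$. For $j=m,\dots,1$ take any
$x_j\in T_{j,j+1}x_{j+1}$ and $y_j\in T_{j,j+1}y_{j+1}$. Write $d_j:=x_j-y_j$.

Fix $j$. The projections used in step $j$ give an $A_{j+1}$-decomposition $(a,b)$
of $(x_{j+1},y_{j+1})$ and an $A_j$-decomposition $(a',b')$ of the reflected
pair. By \eqref{e:step},
\[
 d_{j+1}=a+b,\qquad a-b=a'+b',\qquad d_j=a-\lambda b' ,
\]
and so
\begin{equation}\label{e:identity}
\begin{aligned}
 \ip{d_j}{d_{j+1}-d_j}&=\ip{a-\lambda b'}{b+\lambda b'}\\
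 &=\ip ab+\lambda\ip{a'}{b'}+\lambda(1-\lambda)\|b'\|^2 .
\end{aligned}
\end{equation}
By Assumption~\ref{a:sets}(b), the two pairs lie in
$U_{j+1}\times\Lambda_{j+1}$ and $U_j\times\Lambda_j$, so \eqref{e:sigma} applies
to both. In particular,
$\|a-b\|^2=\|d_{j+1}\|^2-4\ip ab\le(1+2\sigma_{j+1})\|d_{j+1}\|^2$. Dropping the
last term of \eqref{e:identity}, we obtain
\begin{align*}
 \|d_j\|^2+\|d_{j+1}-d_j\|^2&=\|d_{j+1}\|^2-2\ip{d_j}{d_{j+1}-d_j}\\
 &\le(1+\sigma_{j+1})\|d_{j+1}\|^2+\lambda\sigma_j\|a-b\|^2
 \le\gamma_j\|d_{j+1}\|^2 .
\end{align*}
Since $\gamma_j\ge1$, the numbers
$E_j:=\|d_j\|^2+\sum_{i=j}^m\|d_{i+1}-d_i\|^2$ satisfy $E_j\le\gamma_jE_{j+1}$.
With the Cauchy-Schwarz inequality this gives
\[
 \|d_1\|^2+\tfrac1m\|d_{m+1}-d_1\|^2\le E_1\le(1+\epsilon_*)\|d_{m+1}\|^2,
\]
which is \eqref{e:fne}.
\end{proof}

A \emph{gauge} is a continuous, strictly increasing, unbounded function
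$\rho:[0,\infty)\to[0,\infty)$ with $\rho(0)=0$. Given $\rho$, put
\[
 \theta_{\alpha,\epsilon}(t):=
 \Bigl((1+\epsilon)t^2-\tfrac{1-\alpha}{\alpha}\bigl(\rho^{-1}(t)\bigr)^2\Bigr)^{1/2},
 \qquad
 C_{\alpha,\epsilon}:=\Bigl(\tfrac{\alpha(1+\epsilon)}{1-\alpha}\Bigr)^{1/2}.
\]
Rates are stated under \cite[Assumption~2]{DJL}, recalled next. There
$\theta:=\theta_{\alpha,\epsilon}$ is itself taken to be a gauge; of this we
need only monotonicity. We write $\theta^{(k)}$ for the $k$-fold composition.

\begin{assumption}\label{a:gauge}
For some $\bar t>0$, the function $\theta$ is nondecreasing on $[0,\bar t)$ and
$\theta(t)<t$ on $(0,\bar t)$. In addition, one of the following holds.
\begin{enumerate}[(a)]
\item $\theta^{(k)}(t)\to0$ for all $t<\bar t$, and the iterates are Fej\'er
monotone: $\|x^{(k+1)}-y\|\le\|x^{(k)}-y\|$ for all $k$ and all $y\in\Fix T$.
\item The sums $s_k(t):=\sum_{j\ge k}\theta^{(j)}(t)$ are finite for all
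$t<\bar t$.
\end{enumerate}
\end{assumption}

\begin{theorem}[local convergence]\label{t:conv}
Let Assumption~\ref{a:sets} hold, let $S:=\Fix T\cap\Lambda_1$, and suppose that
for some gauge $\rho$,
\begin{equation}\label{e:msr}
 \dist(x,S)\le\rho(\dist(x,Tx))\qquad\forall x\in\Lambda_1 .
\end{equation}
Let $x^{(0)}\in\Lambda_1$, $x^{(k+1)}\in Tx^{(k)}$ and $t_k:=\dist(x^{(k)},S)$.
\begin{enumerate}[(i)]
\item Let $\alpha=m/(m+1)$, $\epsilon\ge\epsilon_*$ and
$\theta=\theta_{\alpha,\epsilon}$. Then $t_{k+1}\le\theta(t_k)$ for all $k$. If
Assumption~\ref{a:gauge} holds and $t_0<\bar t$, then
$x^{(k)}\to\bar x\in\Fix T$, and
\[
 \|x^{(k)}-\bar x\|\le
 \begin{cases}
 2\,\theta^{(k)}(t_0)&\mbox{in case (a)},\\
 C_{\alpha,\epsilon}\,s_k(t_0)&\mbox{in case (b)}.
 \end{cases}
\]
\item Let $\rho(t)=\bar\kappa t$. Suppose that, on a neighborhood $V$ of $S$, the
mapping $T$ is pointwise a$\alpha$-fne at all $y\in S$ with constant
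$\bar\alpha$ and violation
$\bar\epsilon<\frac{1-\bar\alpha}{\bar\kappa^2\bar\alpha}$. Put
\[
 \bar c:=\sqrt{1+\bar\epsilon-\tfrac{1-\bar\alpha}{\bar\kappa^2\bar\alpha}}<1,
 \qquad M:=\frac{C_{\bar\alpha,\bar\epsilon}}{1-\bar c},
\]
with $\bar c:=0$ if the radicand is negative. Let $x^{(0)}$ be so close to $S$
that the closed ball of radius $Mt_0$ about $x^{(0)}$ lies in $V$. Then
$t_{k+1}\le\bar c\,t_k$ and $\|x^{(k)}-\bar x\|\le Mt_0\bar c^{\,k}$ for all $k$
and some $\bar x\in\Fix T$.
\item In (i) and (ii), the limit $\bar x$ belongs to $S$ for all $x^{(0)}$ in a
neighborhood of $S$. If $S$ is closed, the limit always belongs to $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
The iterates stay in $\Lambda_1$ by Assumption~\ref{a:sets}(b), and
$S\ne\emptyset$ by \eqref{e:msr}.

Part (i). By Proposition~\ref{p:fne}, inequality \eqref{e:fne} holds with
$x=x^{(k)}$, $x^+=x^{(k+1)}$ and $y=y^+\in S$. Taking the infimum over $y$ gives
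\[
 t_{k+1}^2+\tfrac{1-\alpha}{\alpha}\|x^{(k+1)}-x^{(k)}\|^2\le(1+\epsilon)t_k^2 .
\]
By \eqref{e:msr}, $\|x^{(k+1)}-x^{(k)}\|\ge\rho^{-1}(t_k)$. Consequently
\begin{equation}\label{e:two}
 t_{k+1}\le\theta_{\alpha,\epsilon}(t_k)\qquad\mbox{and}\qquad
 \|x^{(k+1)}-x^{(k)}\|\le C_{\alpha,\epsilon}\,t_k .
\end{equation}
Under Assumption~\ref{a:gauge}, induction yields $t_k\le\theta^{(k)}(t_0)\to0$.
Let $l\ge k$. In case (a), $\|x^{(l)}-x^{(k)}\|\le2\|x^{(k)}-y\|$ for all
$y\in S$, so $\|x^{(l)}-x^{(k)}\|\le2t_k$. In case (b), summing \eqref{e:two}
gives $\|x^{(l)}-x^{(k)}\|\le C_{\alpha,\epsilon}s_k(t_0)$. In both cases the
sequence is Cauchy, and its limit lies in $\cl S\subseteq\Fix T$. The rates
follow on letting $l\to\infty$.

Part (ii). The derivation of \eqref{e:two} is valid with
$(\bar\alpha,\bar\epsilon)$ whenever $x^{(k)}\in V$. So if
$x^{(0)},\dots,x^{(k)}\in V$, then for $j\le k$,
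\[
 t_{j+1}\le\bar c\,t_j,\qquad
 \|x^{(j+1)}-x^{(j)}\|\le C_{\bar\alpha,\bar\epsilon}\,\bar c^{\,j}t_0 .
\]
Hence $\|x^{(k+1)}-x^{(0)}\|\le Mt_0$ and $x^{(k+1)}\in V$. By induction the
displayed bounds hold for all $j$. Summing the geometric series gives a limit
$\bar x\in\cl S$ and the stated rate.

Part (iii). The second claim holds because $\bar x\in\cl S$. For the first, let
$y\in S$ and $q\in P_1y\cap U_1$. For $x\in U_1$ and $p\in P_1x$, inequality
\eqref{e:sigma} gives
\[
 \|p-q\|^2=\|a\|^2\le\|a+b\|^2-2\ip ab\le(1+\sigma_1)\|x-y\|^2 .
\]
As $U_1$ is open, $\Lambda_1$ therefore contains a ball about $y$. Our bounds on
$\|x^{(0)}-\bar x\|$ tend to $0$ with $t_0$; for $s_0(t_0)$ this follows by
dominated convergence. So $\bar x$ lies in that ball when $x^{(0)}$ is near
enough to $y$.
\end{proof}

\begin{remark}[comparison with Theorem 3 of \cite{DJL}]\label{r:compare}
Part (i) of that theorem uses $\alpha=m/(m+1)$ and the violation $\epsilon$ given
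by
\[
 1+\epsilon=\prod_{j=1}^m\tfrac12\Bigl[1+
 \bigl(\lambda\sqrt{1+\tilde\epsilon_j}+1-\lambda\bigr)^2
 (1+\tilde\epsilon_{j+1})\Bigr],\qquad
 \tilde\epsilon_j=\frac{8\epsilon_j(1+\epsilon_j)}{(1-\epsilon_j)^2}.
\]
Since $1+\tilde\epsilon_j=(1+4\sigma_j)^2$, the $j$th factor is
\[
 \tfrac12\bigl[1+(1+4\lambda\sigma_j)^2(1+4\sigma_{j+1})^2\bigr]
 \ \ge\ \tfrac12\bigl[1+(1+2\lambda\sigma_j)(1+2\sigma_{j+1})\bigr]=\gamma_j .
\]
So $\epsilon\ge\epsilon_*$, and Theorem~\ref{t:conv}(i) applies. (At common
points of two sets, the constant $\gamma_j$ already appears in
\cite[Proposition~3.7]{DP}.) Part (ii) of that theorem assumes that a
neighborhood $V$ exists for every $\bar\epsilon>0$, so Theorem~\ref{t:conv}(ii)
applies for each $\bar\epsilon$ that makes $\bar c<1$.

In \cite{DJL} the starting point is taken in $\Lambda_1$ and close enough to
$\Fix T$. For $w\in\Fix T\cap U_1$, Proposition~\ref{p:fne} with $x=x^+=w$ and
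$y=x^{(0)}$, together with \eqref{e:msr}, gives
$t_0\le\rho(C_{\alpha,\epsilon}\|x^{(0)}-w\|)$. Thus nearness to such a fixed
point makes $t_0$ small, which is what convergence and the rates require. For
the further assertion $\bar x\in\Lambda_1$, one must either read ``close enough''
as ``in a neighborhood of $S$'', or assume that $S$ is closed, as in
\cite[Proposition~4]{DJL}, from which the theorem is deduced there. Part (iii)
covers both readings.
\end{remark}

\begin{remark}[a proviso is necessary in part (iii)]\label{r:example}
Smallness of $t_0$ alone does not force $\bar x\in\Lambda_1$. In $\R^2$ take
$m=2$ and $\lambda=0$, so that $T=P_2P_1$. Let $e=(0,1)$, $L=\R e$,
$H=(-\infty,0]\times\{0\}$ and $D_n=H+ne+\frac12\B$ for $n\in\mathbb Z$. Put
\begin{align*}
 A_1&=H+\tfrac32e+\tfrac12\cl\B,&
 U_1&=(D_1\setminus L)\cup\textstyle\bigcup_{n\le0}D_n,\\
 A_2&=\R\times\{0\},&
 U_2&=(D_0\setminus L)\cup\textstyle\bigcup_{n\ge1}D_n .
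\end{align*}
The sets $A_j$ are convex, so $\epsilon_j=0$ and $P_j,R_j$ are nonexpansive.
Hence $P_1D_n\subseteq D_1$ and $R_1D_n\subseteq D_{2-n}$ for $n\le1$, while
$P_2D_n\subseteq D_0$ and $R_2D_n\subseteq D_{-n}$. These maps preserve the first
coordinate of $x=(s,h)$, with one exception: if $s>0$ and
$\ell:=\|x-\frac32e\|>\frac12$, then $P_1$ and $R_1$ multiply it by $1/(2\ell)$
and $1/\ell-1$. For such $x$ we have $\ell<1$ on $D_1$ and $\ell>1$ on $D_n$,
$n\le0$, so neither factor vanishes. It follows that $\Lambda_j=U_j\setminus L$
and that Assumption~\ref{a:sets} holds. Moreover $\Fix T=H\subseteq U_1$ and
$S=H\setminus\{0\}$. On $U_1$ we have $|h|\le\|x-Tx\|$ and $s\le2\|x-Tx\|$; for
the latter, use $\ell>1$ on $D_0$ and $s<|h|$ elsewhere. So \eqref{e:msr} holds
with $\rho(t)=3t$. Yet for every $s\in(0,\frac12)$, the iterates starting at
$(s,0)\in\Lambda_1$ converge to $0\notin\Lambda_1$.
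\end{remark}

\end{document}
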